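# The Price of Non-Crossing in Kriging Metamodels for Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantiles of a simulated loss are often modeled by kriging, and the fitted surfaces for different levels may cross. Crossing is usually repaired after the data are seen. In this work, we ask whether the covariance can be chosen so that no repair is ever needed, and what this costs. We first characterize the autoregressive co-kriging models that never cross. We then find the best mean squared error rate of a never-crossing model, over all bounded covariances and all nugget sequences bounded away from zero. With $N$ random design points and twice differentiable quantile functions of $d$ inputs, it is $N^{-4/5}$ for $d=1$, $(N\log N)^{-1/2}$ for $d=2$, and $N^{-2/(d+2)}$ for $d\ge3$. The lower bounds hold even for linear quantile functions. The guarantee is thus free with one input, while with three or more it reduces kriging to the accuracy of a histogram.

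## 1 Introduction

Quantiles are a standard measure of the risk in a stochastic system. Let $L(x)$ be the simulated loss at a design $x\in\mathcal X=[0,1)^d$, and let $v_\alpha(x)$ be its $\alpha$-quantile. For levels $\alpha_1<\dots<\alpha_m$ we have $v_{\alpha_1}\le\dots\le v_{\alpha_m}$. Sample quantiles inherit this order, but a metamodel fitted to them need not.

### 1.1 Motivation

Wang, Ng and Haskell (2019) minimize a high quantile by first searching on lower ones, with a joint co-kriging model for all levels. Their search neglects a region when a lower quantile is already large there, so it relies on the order of the predictions. They therefore penalize hyperparameters whose predictions cross. Evaluating the penalty takes a search over the whole design space, which is repeated as the data change.

This raises a prior question. *Which co-kriging models can never cross, and how accurate can they be?*

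### 1.2 Literature Review

Kriging for quantiles was developed by Plumlee and Tuo (2014) and Chen and Kim (2016), and Torossian et al. (2019) review the crossing problem. A general repair is to sort the predictions, which never increases their total squared error (Chernozhukov et al. 2010). Hence non-crossing estimators can attain the minimax rate $N^{-4/(d+4)}$ for twice differentiable functions (Stone 1982).

Crossing is related to negative kriging weights, which geostatisticians remove by constraints (Szidarovszky et al. 1987). Positivity of the weights is also the subject of a report by Matheron (1986), which we have not been able to consult. Our Lemma 3.1 is the classical Beurling–Deny criterion, in the setting of resistance forms (Kigami 2001). The decoupling in Theorem 3.2 is an instance of autokrigeability (Wackernagel 2003).

The classical limit on nonnegative weights is second-order saturation (Korovkin 1960), which corresponds to the rate $N^{-4/(d+4)}$. Li et al. (2023) prove saturation for kernel ridge regression under continuity and eigenvalue assumptions. Graph Laplacian smoothers have nonnegative weights. Nadler et al. (2009) show that they can degenerate for $d\ge2$, and Green et al. (2021) obtain the rate $N^{-2/(d+2)}$ on first-order Sobolev classes for $d\le3$. We know of no earlier bound beyond second-order saturation that covers all covariances with nonnegative weights.

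### 1.3 Illustration & Contributions

Consider the variogram $|x-y|$ with negligible noise. On a line, kriging interpolates linearly and preserves order. In the plane, predict at one corner of a square from the other three. The adjacent corners receive weight $\sqrt2/(4-\sqrt2)\approx0.547$ each, and the opposite corner receives $-0.094$. If two sample quantiles differ by $1$, $1$ and $20$ at these corners, their predicted difference is $-0.78$.

Our contributions are as follows.

1. We show that a never-crossing model predicts each gap between successive levels from that gap's data alone, and we characterize the autoregressive models that never cross.
2. We prove lower bounds on the error of never-crossing models, without assuming stationarity, continuity or eigenvalue decay.
3. We construct models that attain these bounds in every dimension, including the logarithm for $d=2$.

| Best rate on $C^2$ | $d=1$ | $d=2$ | $d\ge3$ |
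|---|---|---|---|
| Fit, then sort (known) | $N^{-4/5}$ | $N^{-2/3}$ | $N^{-4/(d+4)}$ |
| Never-crossing, tuned nugget | $N^{-4/5}$ | $(N\log N)^{-1/2}$ | $N^{-2/(d+2)}$ |
| Never-crossing, fixed nugget | $N^{-2/3}$ | $N^{-1/2}$ | $N^{-2/(d+2)}$ |

Section 2 recalls the models and Section 3 treats non-crossing. Section 4 gives the constructions, Section 5 states the rates, and Section 6 concludes. Proofs are in the appendices.

## 2 A Review of Kriging and Co-Kriging Basics

A co-kriging model treats the quantile functions as a random field $Z=(Z_1,\dots,Z_m)$ with known covariance and unknown constant mean vector. At the distinct sites $x_i$ of a finite design $D$, the sample quantiles are $Y(x_i)=Z(x_i)+\epsilon_i$. The errors are centered and independent of each other and of $Z$. Their covariances are $\nu_i\Sigma(x_i)$, where $\Sigma(x)$ is positive definite and $\nu_i>0$ is usually the reciprocal of the number of replications. The prediction $\widehat Z$ is the best linear unbiased predictor.

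Wang et al. (2019) use the structure of Kennedy and O'Hagan (2000). With the asymptotic covariance of sample quantiles, it reads
$$
Z_1=\delta_1,\qquad Z_l=\rho_{l-1}Z_{l-1}+\delta_l,\qquad \Sigma_{jl}(x)=\frac{\alpha_j(1-\alpha_l)}{f_j(x)f_l(x)}\quad(j\le l).\tag{1}
$$
Here the $\delta_l$ are independent fields and $f_l(x)>0$ is the density of $L(x)$ at $v_{\alpha_l}(x)$.

We also need standard facts about a scalar field $U$ with covariance $k$, unknown constant mean and noise variances (nuggets) $t_i>0$. Write $\gamma(x,y)=\operatorname{var}(U(x)-U(y))$ for its variogram and $\Gamma=\sup\gamma$. Let $H$ be the reproducing kernel Hilbert space of $k$. Define the energy $\mathcal E(g)=\min_{c\in\mathbb R}\|g-c\|_H^2$, which is infinite if no $g-c$ lies in $H$. With $K=(k(x_i,x_j))$ and $K_t=K+\operatorname{diag}(t_i)$, put
$$
Q=K_t^{-1}-\frac{K_t^{-1}\mathbf 1\mathbf 1^TK_t^{-1}}{\mathbf 1^TK_t^{-1}\mathbf 1},\qquad \mathcal E_D(y)=y^TQy .
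$$
For a function $g$, $\mathcal E_D(g)$ refers to its values on $D$.

The predictor $\widehat y(x)=\sum_iw_i(x)y_i$ has weights summing to one. It is the unique minimizer in the first of the formulas
$$
\mathcal E_D(y)=\min_g\Big\{\mathcal E(g)+\sum_i\frac{(y_i-g(x_i))^2}{t_i}\Big\}=\max_{a^T\mathbf 1=0}\{2a^Ty-a^TK_ta\}.\tag{2}
$$
Its values on $D$ are $Sy$, where $S=I-\operatorname{diag}(t_i)Q$. By the second formula and the Riesz theorem, $\mathcal E(g)$ is the supremum of $\mathcal E_D(g)$ over designs and nuggets.

Finally, add a site $x_0$ with nugget $t_0$, and form $Q$ for $D^+=D\cup\{x_0\}$. Let $w_i$ and $s^2$ be the weights and kriging variance at $x_0$ based on $D$. The leave-one-out identities (Dubrule 1983) are
$$
w_i=-\frac{Q_{0i}}{Q_{00}},\qquad \frac1{Q_{00}}=t_0+s^2,\qquad \mathcal E_{D^+}(y)=\mathcal E_D(y)+Q_{00}\big(y_0-\widehat y(x_0)\big)^2.\tag{3}
$$

## 3 Co-Kriging Models That Never Cross

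A model *never crosses* if $\widehat Z_1\le\dots\le\widehat Z_m$ on $\mathcal X$ for every design, all $\nu_i>0$, and all data that are ordered at each site. We call a scalar covariance *Dirichlet* if it has the following properties.

**Lemma 3.1.** *The following are equivalent.*

*(a) The kriging weights are nonnegative for all designs, nuggets and prediction points.*

*(b) $Q_{ij}\le0$ for $i\ne j$, for all designs and nuggets.*

*(c) $\mathcal E(|g|)\le\mathcal E(g)$ for every $g$.*

**Theorem 3.2.** *(i) If a co-kriging model never crosses, then each gap $Z_l-Z_{l-1}$ has a Dirichlet covariance. Moreover, $\widehat Z_l-\widehat Z_{l-1}$ is its scalar kriging predictor based on $Y_l-Y_{l-1}$ alone.*

*(ii) In model (1), suppose that the variograms of $Z_{l-1}$ and $\delta_l$ are linearly independent for each $l\ge2$. The model never crosses if and only if:*

- *$\rho_1=\dots=\rho_{m-1}=1$;*
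- *at each $x$, the hazard rate $f_l(x)/(1-\alpha_l)$ is the same for all $l$;*
- *$\delta_2,\dots,\delta_m$ have Dirichlet covariances.*

The hazard condition holds for shifted exponential losses. The last condition excludes the Gaussian correlation function. Indeed, when predicting at $x$ from $\{y,z\}$, the weight of $z$ has the sign of $\gamma(x,y)+\gamma(y,z)-\gamma(x,z)+2t_y$. A Dirichlet variogram therefore satisfies the triangle inequality, so it vanishes if it is $O(|x-y|^2)$.

Conversely, kriging every level with a common Dirichlet covariance and common nuggets never crosses. Our question about accuracy thus reduces to one about scalar Dirichlet covariances.

## 4 Three Never-Crossing Models

### 4.1 The Line Model

For $d=1$, let $\pi(x)=(x(1-x))^{3/4}$ and $k(x,y)=\int_0^{\min(x,y)}dz/\pi(z)$. The energy is $\mathcal E(g)=\int\pi g'^2$. The weight $\pi$ reduces the boundary bias.

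### 4.2 The Tree Model

A dyadic cube has *depth* $i$ if its side is $2^{-i}$. Consider functions $G$ on a nested family of half-open dyadic cubes with root $\mathcal X$. Let $\bar G(x)$ be the limit of $G$ along the cubes containing $x$. A weighted sum $\mathcal N(G)$ of squared differences defines the space
$$
H=\{\bar G:\ G(\mathcal X)=0,\ \mathcal N(G)<\infty\}
$$
with the quotient norm. Its energy is $\mathcal E(g)=\min\{\mathcal N(G):\bar G=g\}$.

The tree model uses all dyadic cubes. Each cube of depth $i$ is joined to its parent with weight $4^i$. Its covariance is
$$
k(x,y)=\sum_{i\ge1}4^{-i}\,\mathbf 1\{x,y\text{ lie in the same cube of depth }i\}.
$$
The sign property of such ultrametric covariances is known (Martínez et al. 1994).

### 4.3 The Sheet Model

Let $d=2$. The children of $\mathcal X$ are the four squares of depth $1$. A square of depth $i\ge1$ in the left half of its parent has as children all its dyadic subsquares of depth $2i$. A square in the right half has those of depth $2i+1$.

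Let $\mathcal A_i$ be the squares of depth $i$ in this family. They cover area $2^{-\lfloor\log_2i\rfloor}\le2/i$, and their parents have depth $\lfloor i/2\rfloor$.

If the children of $P$ have depth $i$, they form an $M\times M$ grid with $M=2^{\lceil i/2\rceil}$, which we call a *sheet* of depth $i$. Set $\mathcal N=\sum_P\mathcal N_P$, where
$$
\mathcal N_P(G)=i^4\Big[\sum_{A\sim A'}(G(A)-G(A'))^2+\frac1{M^2}\sum_A(G(A)-G(P))^2\Big].\tag{4}
$$
The sums run over the edges and the vertices of the sheet, respectively.

The idea is that a sheet smooths much better than a histogram, except when the bandwidth is near its mesh size or its total size. The left–right rule staggers these bad scales. At bandwidth $2^{-q}$, they affect only a fraction of order $1/q$ of the square.

**Lemma 4.1.** *The three models have bounded Borel Dirichlet covariances, with $H$ separable. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(\mathcal X)$. Then $\mu_p\le Cp^{-2}$ for the line model, and $\mu_{4^q+1}\le C4^{-q}q^{-4}$ for the sheet model.*

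## 5 Convergence Analysis

This section gives the exact rates under the following assumption.

**Assumption 5.1.**

(i) The covariance $k$ is bounded, Borel and Dirichlet.

(ii) The sites $x_1,\dots,x_N$ are independent and uniform on $\mathcal X$. Given the sites, the observations $y_i$ are independent, with means $u(x_i)$ and variances in $[\tau_0^2,\tau_1^2]$, where $\tau_0>0$.

(iii) The nuggets are $t\,\omega(x_i)$, where $\omega:\mathcal X\to[1,\kappa]$ is a fixed Borel profile and $t\ge t_*>0$ is nonrandom.

Tuning $t$ is equivalent to tuning the process variance. Let $x_0$ be another independent uniform site, and let $\widehat u$ be the predictor computed from exact values of $u$. The risk is
$$
R_N(u,t)=\mathbb E\big(\widehat y(x_0)-u(x_0)\big)^2=B_N+V_N,\qquad B_N=\mathbb E\|\widehat u-u\|^2,
$$
where $\|\cdot\|$ is the $L^2(\mathcal X)$ norm. The variance $V_N$ lies between $\tau_0^2$ and $\tau_1^2$ times $\mathbb E\sum_iw_i(x_0)^2$.

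The lower bounds use only the functions $u_j(x)=1+x^{(j)}$, where $x^{(j)}$ is the $j$th coordinate. Each $u_j$ may be fitted with its own profile $\omega_j$.

These functions are actual quantile gaps. Take $L(x)=u_j(x)\xi$ with $\xi$ uniform on $[0,1]$. Use $r$ replications per site and levels $\alpha_l=i_l/(r+1)$, with integers $1\le i_1<\dots<i_m\le r$. The $i_l$th order statistic is unbiased for $v_{\alpha_l}$, and each sample gap, divided by $\alpha_l-\alpha_{l-1}$, satisfies (ii) with $u=u_j$. By Theorem 3.2(i), our lower bounds apply to every never-crossing model whose gap covariance and gap nuggets satisfy (i) and (iii). The errors of the two adjacent levels sum to at least half the error of their gap.

First, we relate the width of the kriging weights to the energy of the coordinates.

**Lemma 5.2.** *Under Assumption 5.1, let $W_N=\frac t{N+1}\,\mathbb E\sum_j\mathcal E_{D^+}(u_j)$, with all terms computed using the profile $\omega$. Then*
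$$
\mathbb E\sum_iw_i|x_i-x_0|^2\le CW_N,\qquad \mathbb E\sum_iw_i^2\ge\frac c{NW_N^{d/2}}.
$$
*The constants depend only on $d$, $\kappa$ and an upper bound for $\Gamma/t$.*

Second, we consider a nugget that stays fixed as sites are added. The lower bound holds for every $N$, even if the covariance is chosen with knowledge of $N$.

**Theorem 5.3.** *Under Assumption 5.1,*
$$
\frac1N\sum_{n=1}^N\sum_{j=1}^dR_n(u_j,t)\ge cN^{-2/(d+2)},
$$
*where $c>0$ depends only on $d,\kappa,\tau_0$ and an upper bound for $\Gamma/t$. The tree model with $\omega=1$ has $R_N(u,1)=O(N^{-2/(d+2)})$ for every Lipschitz $u$.*

Finally, we fix the covariance and allow the best nugget for each $N$ and each function. Define
$$
\psi_1(N)=N^{-4/5},\qquad\psi_2(N)=(N\log N)^{-1/2},\qquad\psi_d(N)=N^{-2/(d+2)}\quad(d\ge3).
$$

**Theorem 5.4.** *Under Assumption 5.1, there is $j\in\{1,\dots,d\}$ such that*
$$
\limsup_{N\to\infty}\ \inf_{t\ge t_*}\frac{R_N(u_j,t)}{\psi_d(N)}>0 .
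$$

**Theorem 5.5.** *Use the line model for $d=1$, the sheet model for $d=2$ and the tree model for $d\ge3$, with $\omega=1$. There are nuggets $t_N\ge1$ such that, under Assumption 5.1(ii), $R_N(u,t_N)=O(\psi_d(N))$ uniformly over bounded subsets of $C^2([0,1]^d)$.*

## 6 Conclusion

We have determined how accurate a kriging model can be when its covariance alone prevents crossing. For $d\ge2$ it loses a power of $N$ against fitting freely and then sorting. This supports the decision of Wang et al. (2019) to handle crossing after seeing the data.

Several questions remain. For $d\ge2$, Theorem 5.4 rules out a faster rate, but its bound holds along a subsequence, and our optimal covariances are discontinuous. We have not treated adaptive designs or growing numbers of replications. The upper bounds take sample quantiles to be unbiased, as the co-kriging model does. Our results also do not cover covariances re-estimated from the data, so the accuracy of the penalized likelihood method itself is left open.

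## Appendix A. Proof of Lemma 3.1

For $i\ne j$, the weight of $y_j$ at $x_i$ is $-t_iQ_{ij}$, so (a) implies (b). Since $Q\mathbf 1=0$,
$$
\mathcal E_D(g)=\sum_{i<j}(-Q_{ij})\big(g(x_i)-g(x_j)\big)^2.\tag{A.1}
$$
Thus (b) gives $\mathcal E_D(|g|)\le\mathcal E_D(g)$, and taking suprema gives (c).

Under (c), let $y\ge0$. Replacing $g$ by $|g|$ does not increase the objective minimized in (2). By uniqueness, $\widehat y\ge0$, which is (a). ∎

## Appendix B. Proof of Theorem 3.2

(i) The best linear unbiased predictor of $Z_l-Z_{l-1}$ is $\widehat Z_l-\widehat Z_{l-1}$. Write it as a linear form in the base values $Y_1(x_i)$ and the sample gaps. For ordered data, the base values are arbitrary real numbers and the gaps are arbitrary nonnegative numbers. Hence the base coefficients vanish and the gap coefficients are nonnegative.

The mean of each gap is a free parameter. By unbiasedness, the coefficients of every gap other than the $l$th sum to zero, so they vanish. The predictor therefore uses only $Y_l-Y_{l-1}$. Being optimal in a larger class, it is the scalar kriging predictor. The $\nu_i$ are arbitrary, so Lemma 3.1(a) holds.

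(ii) Suppose that the model never crosses. Fix $l$ and define the vector $b$ by $b^TZ=Z_l-Z_{l-1}$. Let $\Lambda(x,y)=\operatorname{cov}(Z(x)-Z(y))$. For the design $\{x,y\}$,
$$
\widehat Z(x)=Y(x)-\nu_1\Sigma(x)M^{-1}\big(Y(x)-Y(y)\big),\qquad M=\Lambda(x,y)+\nu_1\Sigma(x)+\nu_2\Sigma(y).
$$
By (i), $M^{-1}\Sigma(x)b$ is a nonzero multiple of $b$. So $Mb$ is a multiple of $\Sigma(x)b$ for all $\nu_1,\nu_2>0$, and the same follows for $\Lambda(x,y)b$ and $\Sigma(y)b$. There is thus one vector $\beta$ such that, for all $x,y$,
$$
\Lambda(x,y)b=\big(b^T\Lambda(x,y)b\big)\beta,\qquad\Sigma(x)b=\big(b^T\Sigma(x)b\big)\beta .
$$

Coordinate $l-1$ of the first identity is
$$
(\rho_{l-1}-1)\gamma_{Z_{l-1}}=\beta_{l-1}\big[(\rho_{l-1}-1)^2\gamma_{Z_{l-1}}+\gamma_{\delta_l}\big].
$$
Linear independence gives $\beta_{l-1}=0$ and then $\rho_{l-1}=1$. The second identity now gives $\Sigma_{l-1,l}=\Sigma_{l-1,l-1}$, which says that the hazard rates at levels $l-1$ and $l$ agree. The gap is $\delta_l$, so its covariance is Dirichlet by (i).

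Conversely, assume the three conditions and call the common hazard rate $h(x)$. Then $\Sigma_{jl}=h^{-2}\alpha_j/(1-\alpha_j)$ for $j\le l$. The base value and the gaps therefore have mutually uncorrelated errors, as well as independent signals and free means. Co-kriging splits into scalar problems, and Lemma 3.1 applies to each gap. ∎

## Appendix C. Proof of Lemma 4.1

We use the min–max principle in this form: if $\|g\|^2\le\eta\,\mathcal E(g)$ whenever $g$ has mean zero on each of $p$ given sets, then $\mu_{p+1}\le\eta$.

**Line model.** The function $1/\pi$ is integrable, and $\mathcal E(|g|)=\mathcal E(g)$ whenever $\mathcal E(g)<\infty$. Divide $\mathcal X$ into at most $2p$ intervals $I$ with $|I|\le1/p$ and $\int_I1/\pi\le C/p$. If $g$ has mean zero on $I$, Cauchy–Schwarz gives $\int_Ig^2\le Cp^{-2}\int_I\pi g'^2$. Hence $\mu_{2p+1}\le Cp^{-2}$.

**Tree and sheet models.** Let $A$ have depth $i$ and parent $P$. In the tree model, $|G(A)-G(P)|\le2^{-i}\mathcal N(G)^{1/2}$. For sheets we use the Poincaré inequality on an $n\times n$ grid:
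$$
\sum_A\big(G(A)-\operatorname{mean}G\big)^2\le Cn^2\sum_{A\sim A'}(G(A)-G(A'))^2.\tag{A.2}
$$
It shows that the means over a dyadic subgrid and over one of its quarters differ by at most $Ci^{-2}\mathcal N(G)^{1/2}$. By the second term of (4), the mean over the whole sheet is within $i^{-2}\mathcal N(G)^{1/2}$ of $G(P)$. Adding at most $i+1$ such differences gives
$$
|G(A)-G(P)|\le Ci^{-1}\mathcal N(G)^{1/2}.
$$
The depths at least double along each chain of squares, so these bounds are summable.

In both models, $\bar G$ is therefore a uniform limit of step functions, and $|\bar G(x)-G(\mathcal X)|^2\le C\mathcal N(G)$. So $H$ is a separable reproducing kernel Hilbert space with a bounded Borel kernel. The kernel is Dirichlet because $\mathcal N(|G|)\le\mathcal N(G)$.

**Sheet eigenvalues.** For $A\in\mathcal A_i$, let $\mathcal N^A=\sum_{P\subseteq A}\mathcal N_P$. The $n$th generation below $A$ has depth at least $2^ni$. By the second term of (4), the step functions given by generations $n-1$ and $n$ have squared $L^2(A)$ distance at most $|A|(2^ni)^{-4}\mathcal N^A(G)$. Summing the distances gives
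$$
\int_A\big(\bar G-G(A)\big)^2\le|A|\,i^{-4}\mathcal N^A(G).\tag{A.3}
$$

Fix $q\ge1$. Every chain contains exactly one depth in $[q,2q)$. The squares with these depths thus partition $\mathcal X$, and their parents have depth below $q$. Each dyadic square of depth $q$ is therefore a square subgrid of one such sheet.

Apply (A.2) to each subgrid and (A.3) to its members. We find that $\bar G$ is within squared distance $C4^{-q}q^{-4}\mathcal N(G)$ of a function that is constant on each dyadic square of depth $q$. The min–max principle finishes the proof. ∎

## Appendix D. Proof of Lemma 5.2

Predicting from a single observation shows that $s^2\le\Gamma+\kappa t$. By (3), $0\le w_i\le(\Gamma+2\kappa t)(-Q_{0i})$. By (A.1) and exchangeability,
$$
\mathbb E\sum_{i\ge1}(-Q_{0i})|x_i-x_0|^2=\frac{2W_N}t .
$$
This proves the first bound, with $C=2(\Gamma/t+2\kappa)$.

Put $h^2=2CW_N$. The weights are nonnegative and sum to one, so Markov's inequality and Cauchy–Schwarz give
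$$
\frac14\le\Big(\mathbb E\sum_iw_i\mathbf 1\{|x_i-x_0|\le h\}\Big)^2\le N(2h)^d\,\mathbb E\sum_iw_i^2 .\qquad∎
$$

## Appendix E. Proof of Theorem 5.3

**Lower bound.** Let $\bar B=N^{-1}\sum_{n\le N}\sum_jB_n(u_j)$. The form $\mathcal E_D$ vanishes for a single site, and $Q_{00}\le1/t$. Adding sites one at a time in (3), with the profile $\omega_j$, gives
$$
t\,\mathbb E\,\mathcal E_{\{x_1,\dots,x_{n+1}\}}(u_j)\le\sum_{n'\le n}B_{n'}(u_j).
$$
By (2), changing the profile changes $\mathcal E_D$ by a factor of at most $\kappa$. So $W_n\le2\kappa\bar B$ for $N/2\le n\le N$, for any profile. By Lemma 5.2, the average risk is at least
$$
\bar B+\frac c{N\bar B^{d/2}}\ge c'N^{-2/(d+2)}.
$$

**Upper bound.** Choose $q$ with $2^q\asymp N^{1/(d+2)}$. Let $G$ equal $u_j$ at the center of each cube of depth at most $q$, and let deeper cubes inherit their parent's value. Then $\mathcal N(G)\le C2^{qd}$ and $|\bar G-u_j|\le2^{-q}$. By (2), $W_N\le C(4^{-q}+2^{qd}/N)$. For Lipschitz $u$, Jensen's inequality and Lemma 5.2 give $B_N\le CW_N$.

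Since $t=1$, we have $\sum_iw_i^2\le s^2$. Let $n_0$ be the number of sites in the cube of depth $q$ containing $x_0$. Compare kriging with the average over these sites, or with a single observation if $n_0=0$. This gives $s^2\le4^{-q}+C/(n_0+1)$. As $n_0$ is binomial, $\mathbb E(n_0+1)^{-1}\le2^{qd}/N$. Both $B_N$ and $V_N$ are thus $O(N^{-2/(d+2)})$. ∎

## Appendix F. Proof of Theorem 5.4

The proof has three parts. Section F.1 bounds the bias and the variance through a single function $e$. Section F.2 shows that $e$ must grow when $d\ge2$. Section F.3 chooses $N$ at scales where it grows.

### F.1 Bias and Variance

Define
$$
e_j(\lambda)=\inf_g\Big\{\mathcal E(g)+\frac1\lambda\int\frac{(u_j-g)^2}{\omega_j}\Big\},\qquad e=\max_je_j,\qquad a(\lambda)=\lambda e(\lambda).
$$
Each $e_j$ is nonincreasing, while $a$ is nondecreasing and at most $4$.

Put $\lambda=t/(N+1)$. Taking expectations in (2) with a fixed $g$ gives $W_N\le d\kappa\,a(\lambda)$ for every profile. With the profile $\omega_j$, it also gives
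$$
\mathbb E\,\mathcal E(\widehat u_j)\le\mathbb E\,\mathcal E_D(u_j)\le e_j(t/N)\le e_j(\lambda).\tag{A.4}
$$
Now use $\widehat u_j$ as a competitor in $e_j(\lambda')$, for any $\lambda'>0$. Together with Lemma 5.2, we obtain
$$
B_N(u_j)\ge\lambda'\big(e_j(\lambda')-e_j(\lambda)\big),\qquad V_N\ge\tau_0^2\,\mathbb E\sum_iw_i^2\ge\frac c{Na(\lambda)^{d/2}}.\tag{A.5}
$$
The constant is uniform over $t\ge t_*$.

### F.2 Growth of $e$

Take $t=t_*$ in (A.5). Since $\sum_iw_i^2\le1$, we have $a(t_*/(N+1))\ge cN^{-2/d}$ for all $N$. By monotonicity,
$$
e(\lambda)\ge c\lambda^{2/d-1}\qquad(0<\lambda\le1).\tag{A.6}
$$

For $d=2$ we improve this with the classical logarithmic cutoff. Let $\eta=N^{-1/5}$. Define $\phi$ on $\mathbb R^2$ to be $1$ for $|z|\le\eta^2$, $0$ for $|z|\ge\eta$, and affine in $\log|z|$ in between. Then $\int|\nabla\phi|^2\le C/\log N$, and
$$
\int_{\mathbb R^2}\big(\phi(x-z)-\phi(x'-z)\big)^2dz\le|x-x'|^2\int|\nabla\phi|^2 .
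$$
Use $N$ sites, all with nugget $t_*$. The coefficients in (A.1) are nonnegative, so
$$
\int_{\mathcal X}\mathbb E\,\mathcal E_D\big(\phi(\cdot-z)\big)\,dz\le\frac C{\log N}\,\mathbb E\big[\mathcal E_D(u_1)+\mathcal E_D(u_2)\big]\le\frac{C'e(t_*/N)}{\log N}.
$$

With probability tending to one, uniformly in $z\in\mathcal X$, some site is within $\eta^2$ of $z$ and another is farther than $\eta$. On this event, restricting the maximum in (2) to these two sites gives $\mathcal E_D(\phi(\cdot-z))\ge1/(\Gamma+2t_*)$. Hence, for small $\lambda$,
$$
e(\lambda)\ge c\log(1/\lambda)\qquad(d=2).\tag{A.7}
$$

### F.3 Choice of the Sample Sizes

**The case $d\ge2$.** Suppose first that $a(0+)>0$. Then $\lambda'e_j(\lambda')$ stays bounded away from zero for some $j$. Letting $\lambda'\to0$ in (A.5) bounds $B_N(u_j)$ below by a positive constant, and we are done.

Assume now that $a(0+)=0$, and set
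$$
a_q=a(2^{-q}),\qquad\theta_q=\frac{e(2^{-q-1})}{e(2^{-q})}-1\ge0 .
$$
Let $j(q)$ attain the maximum in $e(2^{-q-1})$. If $\lambda\ge2^{-q}$, use the bias bound in (A.5) with $\lambda'=2^{-q-1}$. Otherwise use the variance bound. For all $q$ and $N$, this gives
$$
\inf_{t\ge t_*}R_N(u_{j(q)},t)\ge c\min\Big\{\theta_qa_q,\ \frac1{Na_q^{d/2}}\Big\}.\tag{A.8}
$$

If $\limsup\theta_q>0$, take $N=\lceil a_q^{-(d+2)/2}\rceil$ along a subsequence on which $\theta_q$ is bounded away from zero. Then $N\to\infty$, and (A.8) is at least $cN^{-2/(d+2)}\ge c\psi_d(N)$.

Otherwise $\theta_q\to0$, so $e(2^{-q})=2^{o(q)}$. By (A.6), this forces $d=2$. If $\theta_q<1/(2q)$ for all large $q$, then $e(2^{-q})=O(\sqrt q)$, contradicting (A.7). So $\theta_q\ge1/(2q)$ infinitely often. For these $q$, take $N=\lceil q/a_q^2\rceil$. Since $a_q=2^{-q+o(q)}$, we have $\log N\asymp q$, and (A.8) is at least
$$
ca_q/q\asymp(N\log N)^{-1/2}.
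$$
In either case, one value of $j(q)$ occurs infinitely often.

**The case $d=1$.** Write $u=u_1$, $a=a(\lambda)$ and $\zeta=a/16\le1/4$. Use $(1-\zeta)\widehat u$ as a competitor in $e(\lambda)$. By (A.4) and $\|u\|\le2$,
$$
a\le(1-\zeta)a+\big(2\zeta+\sqrt{B_N}\big)^2 .
$$
Thus $\sqrt{B_N}\ge a/8$. By (A.5), $R_N\ge a^2/64+c/(N\sqrt a)\ge c'N^{-4/5}$. ∎

## Appendix G. Proof of Theorem 5.5

Theorem 5.3 covers $d\ge3$. We prove a general risk bound and then apply it for $d=1$ and $d=2$. It suffices to consider large $N$.

### G.1 A General Risk Bound

Let $\omega=1$, $t\ge1$ and $\lambda=t/(N+1)$. Let $u_\lambda$ minimize $J(g)=\|u-g\|^2+\lambda\mathcal E(g)$. We claim that, for every integer $p\ge1$,
$$
R_N(u,t)\le C\Big[\|u-u_\lambda\|^2+\frac1N\Big(p+\lambda^{-2}\sum_{i>p}\mu_i^2\Big)+t^{-2}\Big].\tag{A.9}
$$
The bias part is a leave-one-out argument in the manner of Zhang (2003).

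Put $\delta=\Gamma/t+1/N$, which is bounded. Comparing kriging with the plain average gives $s^2\le t\delta$. Hence $(1+\delta)^{-1}\le tQ_{00}\le1$.

**Bias.** Let $g$ and $g^+$ be the fits to exact values of $u$ on $D$ and $D^+$, and let $\Delta=u(x_0)-g(x_0)$. By exchangeability and (2),
$$
\mathbb E\big[(u-g^+)(x_0)^2+\lambda\mathcal E(g^+)\big]=\lambda\,\mathbb E\,\mathcal E_{D^+}(u)\le J(u_\lambda).
$$
Since $(u-g^+)(x_0)=tQ_{00}\Delta$, we have $\mathbb E\Delta^2\le(1+\delta)^2\,\mathbb E(u-g^+)(x_0)^2$.

Adding the observation $g(x_0)$ at $x_0$ would leave $g$ unchanged. So $g^+-g=\Delta g_0$, where $g_0$ is the fit on $D^+$ to the unit vector at $x_0$. By (2), $\mathcal E(g_0)\le Q_{00}-tQ_{00}^2\le\delta/t$. Therefore
$$
\lambda\,\mathbb E\,\mathcal E(g^+-g)\le\frac{\delta\,\mathbb E\Delta^2}{N+1}\le C\delta^2J(u_\lambda).
$$
By Minkowski's inequality, these estimates give
$$
\mathbb EJ(g)=\mathbb E\Delta^2+\lambda\,\mathbb E\,\mathcal E(g)\le(1+C\delta)J(u_\lambda).
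$$
The optimality of $u_\lambda$ implies $J(g)-J(u_\lambda)\ge\|g-u_\lambda\|^2$ and $J(u_\lambda)=\langle u,u-u_\lambda\rangle$. Thus
$$
B_N\le2\|u-u_\lambda\|^2+C\delta\|u-u_\lambda\|\le C\big(\|u-u_\lambda\|^2+\delta^2\big).
$$

**Variance.** Form $S$ on $D^+$. It is symmetric, has eigenvalues in $[0,1]$, and differs from $K(K+tI)^{-1}$ by a matrix of rank one. Since $w_i=S_{0i}/(tQ_{00})$, exchangeability gives $V_N\le C\,\mathbb E\operatorname{tr}(S^2)/(N+1)$.

Write $k=k'+k''$, where $k'$ is the reproducing kernel of the span of the first $p$ eigenfunctions in $H$. Then $k''$ is a covariance with $k''(x,x)\le k(x,x)$ and $\iint k''^2=\sum_{i>p}\mu_i^2$. Let $K''$ be its matrix on $D^+$. By Weyl's inequalities, eigenvalue number $p+1+i$ of $S$ is at most eigenvalue number $i$ of $K''/t$. Hence
$$
\mathbb E\operatorname{tr}(S^2)\le p+1+\frac{\mathbb E\operatorname{tr}(K''^2)}{t^2}\le p+1+\lambda^{-2}\sum_{i>p}\mu_i^2+\frac{C(N+1)}{t^2}.
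$$
This proves (A.9).

**Approximate minimizers.** Write $\mathcal E(\cdot,\cdot)$ for the bilinear form and $\|\varphi\|_\lambda^2=\|\varphi\|^2+\lambda\mathcal E(\varphi)$. Suppose that $g$ has finite energy and that $\lambda|\mathcal E(g,\varphi)|\le\eta\|\varphi\|_\lambda$ for all $\varphi$ of finite energy. With $\varphi=g-u_\lambda$, the optimality equation gives $\|\varphi\|_\lambda^2=\langle g-u,\varphi\rangle+\lambda\mathcal E(g,\varphi)$. It follows that
$$
\|u-u_\lambda\|\le2\|u-g\|+\eta.\tag{A.10}
$$
The same argument applies to functions $G,\Phi$ on squares, with $\mathcal N$ in place of $\mathcal E$ and $\bar G,\bar\Phi$ in the $L^2$ terms. This is because the minimizer of $\|u-\bar G\|^2+\lambda\mathcal N(G)$ has $\bar G=u_\lambda$.

### G.2 The Line Model

Functions of finite energy are bounded and $\pi$ vanishes at both endpoints, so $\mathcal E(u,\varphi)=-\int(\pi u')'\varphi$. Since $\pi'\in L^2$, (A.10) with $g=u$ gives $\|u-u_\lambda\|\le C\lambda$.

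Take $\lambda=N^{-2/5}$ and $p=\lceil N^{1/5}\rceil$, so that $t\asymp N^{3/5}$. Then (A.9) and Lemma 4.1 give $R_N=O(N^{-4/5})$.

### G.3 The Sheet Model

Let $h=2^{-q}$ and $\lambda=h^2q^{-4}$. The main step is to show that
$$
\|u-u_\lambda\|^2\le Ch^2/q.\tag{A.11}
$$
Let $G(A)$ be the average of $u$ over $A$ when $A$ has depth below $2q$, and let deeper squares inherit their parent's value. The squares with depths in $[q,2q)$ partition $\mathcal X$, so
$$
\|u-\bar G\|^2\le C\sum_{q\le i<2q}\frac{4^{-i}}i\le\frac{Ch^2}q .
$$

Next take $\Phi$ with $\|\bar\Phi\|^2+\lambda\mathcal N(\Phi)\le1$. Write $\lambda\mathcal N(G,\Phi)=\sum_{i<2q}T_i$, where $T_i$ collects the sheets of depth $i$. Fix $i<2q$ and put
$$
\ell=2^{-i},\qquad\ell_P=M\ell=2^{-\lfloor i/2\rfloor},\qquad\sigma=\lambda i^4,\qquad\varepsilon=(\sigma+\ell^2)^{1/2}.
$$
Then $\ell\le\varepsilon\le4h+\ell\le3\ell_P$. There are at most $2/(i\ell_P^2)$ sheets of depth $i$. By (4) and (A.3),
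$$
\sum_{A\sim A'}\big(\Phi(A)-\Phi(A')\big)^2\le\frac1\sigma,\qquad\sum_{A\in\mathcal A_i}|A|\,\Phi(A)^2\le2+\frac{2\ell^2}\sigma=\frac{2\varepsilon^2}\sigma,\tag{A.12}
$$
where the first sum runs over the edges of these sheets.

Along one row or column of a sheet, let $D_n=G_{n+1}-G_n$ for $1\le n<M$. Since $u\in C^2$, we have $|D_n|\le C\ell$ and $|D_{n+1}-D_n|\le C\ell^2$. Introduce the cutoff
$$
\chi_n=\min\{1,\ \ell\min(n,M-n)/\varepsilon\},\qquad0\le n\le M,
$$
and split $D_n=(1-\chi_n)D_n+\chi_nD_n$. Then $T_i/\sigma$ has three parts.

*Edges near the sheet boundary.* At most $2\varepsilon/\ell$ of the terms $(1-\chi_n)D_n$ in each row or column are nonzero. The sum of their squares is at most $C\varepsilon\ell_P$ per sheet, and at most $C\varepsilon/(i\ell_P)$ over all sheets of depth $i$.

*The remaining edge terms.* Since $\chi_0=\chi_M=0$, summation by parts turns the sums $\sum_n\chi_nD_n(\Phi_{n+1}-\Phi_n)$ into $\sum_A|A|\,b(A)\Phi(A)$. Here $|b|\le C/\varepsilon$ on a fraction at most $C\varepsilon/\ell_P$ of each sheet, and $|b|\le C$ elsewhere. Therefore
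$$
\sum_{A\in\mathcal A_i}|A|\,b(A)^2\le\frac C{i\,\varepsilon\ell_P}.
$$

*Links to the parent.* The value $G(P)$ is the mean of $G$ over the children of $P$, so $\Phi(P)$ drops out. What remains is $\sum_A|A|\,b'(A)\Phi(A)$, with $b'(A)=(G(A)-G(P))/\ell_P^2$. Since $|b'|\le C/\ell_P$ and $\varepsilon\le3\ell_P$, the last display holds for $b'$ too.

Apply Cauchy–Schwarz and (A.12) to the three parts. Using $\sigma/i\le8h^2/q$, we obtain
$$
|T_i|\le C\Big(\frac{\sigma\varepsilon}{i\ell_P}\Big)^{1/2}\le\frac{Ch}{\sqrt q}\big(2^{i/2-q}+2^{-i/2}\big)^{1/2}.
$$
The last factor has a bounded sum over $1\le i<2q$. Hence $\lambda|\mathcal N(G,\Phi)|\le Ch/\sqrt q$, and (A.10) gives (A.11).

Finally, take $p=4^q$. Lemma 4.1 gives
$$
\sum_{i>p}\mu_i^2\le C\sum_{n\ge q}4^{-n}n^{-8}\le Cp\lambda^2 .
$$
So (A.9) becomes
$$
R_N\le C\Big(\frac{h^2}q+\frac1{Nh^2}+t^{-2}\Big).
$$
Choose $q$ with $h^4\asymp(\log N)/N$. Then $q\asymp\log N$ and $t\asymp N^{1/2}(\log N)^{-7/2}$. The first two terms are of order $(N\log N)^{-1/2}$, and the third is smaller. ∎
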